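# A Universal Biconvex Reformulation of Lipschitz Functions on Compact Convex Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The primal-relaxed dual approach of Floudas and Visweswaran adds transformation variables $x$ to make a problem convex in $x$ and in $y$ separately. It then minimizes the projection $v(y)$ obtained by eliminating $x$. This paper determines which functions occur as projections when the primal problems are feasible and have locally bounded multipliers. Such a projection is locally Lipschitz in the interior of its domain. Conversely, every Lipschitz function on a compact convex subset of $\mathbb R^m$ is shown to be the minimum of a Lipschitz biconvex function over $O(m)$ variables, subject only to bounds. The minimizer does not depend on the function. The $\ell_1$ Lipschitz constant in $y$ grows by a factor of at most $1+\epsilon$, with the constant in $O(m)$ depending on $\epsilon$. Continuously differentiable functions have continuously differentiable reformulations. At least $m$ variables are needed in general, and a minimizer common to all Lipschitz functions can be Hölder of any order below one, but not Lipschitz. These are existence results: the constants are not explicit, and no faster algorithm is claimed.

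**Key Words.** Global optimization, biconvex functions, transformation variables, optimal value functions, Lipschitz functions, quasi-helices.

## 1. Introduction

A function $f(x,y)$ is *biconvex* if it is convex in each argument when the other is fixed. A survey is given by Gorski, Pfeuffer and Klamroth (Ref. 1). Building on Geoffrion (Ref. 2), Floudas and Visweswaran (Ref. 3) proposed the GOP algorithm for biconvex programs, and brought other problems into this form by adding transformation variables. The known transformations cover the following classes:

(a) quadratic, polynomial and rational functions (Refs. 3 and 4);

(b) twice continuously differentiable functions (Liu and Floudas, Ref. 5), and functions with a Lipschitz gradient (Zlobec, Ref. 6);

(c) differences of convex (D.C.) functions, through the conjugacy formula underlying Toland's duality (Ref. 7);

(d) functions of one variable of the form $f(y,y)$ with $f$ biconvex, through the constraint $x=y$.

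Class (d) was introduced by Tartar (Ref. 8). Kurka and Pokorný (Ref. 9) showed that it contains every function that is semiconvex with a modulus satisfying the Dini condition. None of these constructions reaches all $C^1$ functions, even in one variable. The functions in (a)-(c) are twice differentiable almost everywhere. Class (d) omits $-|y|$, and it omits some $C^1$ functions by a result of Kirchheim and Lorent reported in Ref. 9. It is therefore natural to ask whether biconvexity in finitely many variables forces some hidden regularity on the problems that can be reformulated. An analogous question for polynomial bilevel programs is studied in Ref. 10.

In this paper, it is shown that nothing beyond Lipschitz continuity is forced. One fixed transformation, with a bounded number of new variables for each original variable, serves all Lipschitz functions on a cube. It is a nowhere differentiable curve, related to the quasi-helices of Kahane (Ref. 11), Assouad (Ref. 12) and Talagrand (Ref. 13). Section 2 states the problem, and Section 3 constructs the transformation variables. Section 4 contains the main argument, for one variable $y$, and Section 5 removes the restriction on the domain of $x$. Section 6 proves the representation theorems for Lipschitz and $C^1$ functions. Section 7 gives lower bounds on the number and the roughness of the new variables. Section 8 interprets the construction geometrically.

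## 2. Statement of the Problem

The programs of Ref. 3 have the form

$$\min_{x,y}\ f(x,y),\qquad \text{s.t.}\quad g(x,y)\le 0,\quad h(x,y)=0,\quad x\in X,\quad y\in Y. \tag{1}$$

Here $X\subset\mathbb R^n$ and $Y\subset\mathbb R^m$ are nonempty compact convex sets, and $f,g,h$ are continuous on $X\times Y$. *Conditions (A)* require that $f$ and the components of $g$ be biconvex, and that $h$ be affine in each argument. Fixing $y$ gives the *primal problem*, whose optimal value is the *projection*

$$v(y)=\min\{f(x,y):\ x\in X,\ g(x,y)\le0,\ h(x,y)=0\}.$$

Write $\mathcal L=f+\lambda^Th+\mu^Tg$. A pair $(\lambda,\mu)$ with $\mu\ge0$ is an *optimal multiplier* at $y$ if $v(y)=\min_{x\in X}\mathcal L(x,y,\lambda,\mu)$.

**Definition 2.1.** Program (1) is an *admissible formulation* of $v$ if:

(a) Conditions (A) hold;

(b) the primal problem is feasible for every $y\in Y$;

(c) the sets of optimal multipliers are nonempty and locally uniformly bounded on $Y$.

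These are the hypotheses listed in the convergence theorem of Ref. 3 (Theorem 7.1 there). The problem addressed here is the following:

*Determine which functions have an admissible formulation, and how many variables $x$ are needed.*

One necessary condition follows from a standard argument.

**Property 2.1.** The projection of an admissible formulation is locally Lipschitz on the interior of $Y$.

**Proof.** Let $B$ be a closed ball in the interior of $Y$. Consider the functions $\mathcal L(x,\cdot,\lambda,\mu)$ with $x\in X$ and $(\lambda,\mu)$ optimal at some point of $B$. They are convex and uniformly bounded on $Y$, so they have a common Lipschitz constant $C$ on $B$. If $y,y'\in B$ and $(\lambda,\mu)$ is optimal at $y$, weak duality gives

$$v(y')\ge\min_{x\in X}\mathcal L(x,y',\lambda,\mu)\ge v(y)-C|y-y'|.\qquad\square$$

## 3. The Transformation Variables

Fix exponents $0<\alpha<\beta<1$. This section constructs a curve $\gamma$ in a finite-dimensional space such that affine functions of $\gamma(t)$ approximate prescribed functions of $t$, at every location and every small scale.

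The first lemma is a variant of the quasi-helix constructions of Refs. 11-13. Squared distances on a quasi-helix would give it for $\alpha=\beta/2$. Other exponents are reached by adding a coordinate $\tau$ of paraproduct type (Ref. 14).

**Lemma 3.1.** For all $\delta,T>0$ there exist an integer $N$, an $\alpha$-Hölder map $\gamma:\mathbb R\to\mathbb R^N$, and affine functions $D_s:\mathbb R^N\to\mathbb R$, $s\in\mathbb R$, with uniformly bounded gradients, such that

$$|t-s|^\beta\le D_s(\gamma(t))\le(1+\delta)|t-s|^\beta\qquad\text{whenever } |t-s|\le T.$$

**Proof.** It suffices to obtain this for some $T>0$, since $\gamma(t)$ and $D_s$ can be replaced by $\gamma(ct)$ and $c^{-\beta}D_{cs}$.

Let $q>1$ and an integer $J\ge1$ be chosen below. For $j,k\ge0$ put $e_j(t)=\exp(\mathrm iq^jt)$. Put $c_{jk}=q^{-\alpha j-(\beta-\alpha)k}$ if $j\equiv k \pmod J$, and $c_{jk}=0$ otherwise. For each residue $l$ modulo $J$ define

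$$\xi_l=\sum_{j\equiv l}q^{-\alpha j}e_j,\qquad \zeta_l=\sum_{k\equiv l}q^{-(\beta-\alpha)k}e_k,$$

and set

$$\tau=\sum_{k<j}c_{jk}e_j\bar e_k,\qquad \tau^*=\sum_{k\ge j}c_{jk}e_j\bar e_k,\qquad \gamma=(\operatorname{Re}\tau,\xi_0,\dots,\xi_{J-1})\in\mathbb R\times\mathbb C^J.$$

All the series converge absolutely and uniformly. For $0<a<1$ and $d>0$, splitting the sum where $q^jd=1$ gives

$$\sum_{j\ge0}q^{-aj}\min(2,q^jd)\le C(q,a)\,d^a. \tag{2}$$

Each component of $\gamma$ is a series in $j$ whose $j$th term is $O(q^{-\alpha j})$ and has derivative $O(q^{(1-\alpha)j})$. By (2), $\gamma$ is $\alpha$-Hölder.

The quantity

$$G(t,s)=\operatorname{Re}\Big[\tau(t)+\tau^*(s)-\sum_l\xi_l(t)\bar\zeta_l(s)\Big]$$

is an affine function of $\gamma(t)$, with gradient bounded uniformly in $s$. It is the real part of

$$\sum_{k<j}c_{jk}\,e_j(t)\big(\bar e_k(t)-\bar e_k(s)\big)+\sum_{k\ge j}c_{jk}\big(e_j(s)-e_j(t)\big)\bar e_k(s). \tag{3}$$

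In particular $G(s,s)=0$. Let $d=|t-s|>0$. The terms of (3) with $j=k$ contribute

$$\sum_{j\ge0}q^{-\beta j}(1-\cos q^jd)=d^\beta\sum_{j\ge0}\Psi(\log d+j\log q),\qquad \Psi(a)=e^{-\beta a}(1-\cos e^a).$$

Group the other terms by $i=\min(j,k)$ and $|j-k|=\nu J$. Their total modulus is at most

$$\sum_{\nu\ge1}\big(q^{-\alpha\nu J}+q^{-(\beta-\alpha)\nu J}\big)\sum_{i\ge0}q^{-\beta i}\min(2,q^id). \tag{4}$$

The function $\Psi$ is continuous and decays exponentially at both ends. Let $\kappa=\int\Psi>0$, and let $\delta'>0$. Make three choices in order:

(i) Choose $q$ so that the Riemann sum $(\log q)\sum_{j\in\mathbb Z}\Psi(a+j\log q)$ is within $\delta'$ of $\kappa$ for every $a$.

(ii) Choose $T$ so that the terms with $j<0$ contribute at most $\delta'$ to this sum when $a\le\log T$.

(iii) Using (2), choose $J$ so that (4) is at most $\delta'd^\beta/\log q$.

Then $(\log q)\,G(t,s)/d^\beta$ is within $3\delta'$ of $\kappa$ for $0<d\le T$. For small $\delta'$, the affine functions corresponding to $(\log q)\,G/(\kappa-3\delta')$ have the required property. $\square$

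**Definition 3.1.** Let $E$ be the Banach space of continuous functions $\phi:\mathbb R\to\mathbb R$ for which $\phi(u)/(1+|u|^\beta)$ has a finite limit as $|u|\to\infty$. Its norm is $\sup_u|\phi(u)|/(1+|u|^\beta)$.

**Lemma 3.2.** The constants and the functions $u\mapsto|u-a|^\beta$, $a\in\mathbb R$, span a dense subspace of $E$.

**Proof.** By the Riesz theorem on $\mathbb R\cup\{\infty\}$, a continuous functional on $E$ has the form

$$\phi\mapsto\int\phi\,d\nu+c\lim_{|u|\to\infty}\phi(u)/|u|^\beta,\qquad\text{with}\quad\int(1+|u|^\beta)\,d|\nu|<\infty.$$

Suppose that it annihilates the stated functions. Then $\nu(\mathbb R)=0$ and $\int|u-a|^\beta d\nu(u)=-c$ for every $a$. Integrate this against $d\nu(a)$, and use the classical formula $\kappa|d|^\beta=\int_0^\infty(1-\cos\omega d)\,\omega^{-1-\beta}d\omega$ (see Schoenberg, Ref. 15). Fubini's theorem gives

$$0=\kappa\iint|u-a|^\beta\,d\nu(u)\,d\nu(a)=-\int_0^\infty|\hat\nu(\omega)|^2\,\omega^{-1-\beta}\,d\omega .$$

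Hence $\nu=0$, and then $c=0$. The Hahn-Banach theorem completes the proof. $\square$

**Lemma 3.3.** Let $\Phi\subset E$ be compact, let $I\supset[0,1]$ be a compact interval, and let $\eta,\bar r>0$. There exist an $\alpha$-Hölder map $\gamma:[0,1]\to\mathbb R^N$ and affine functions $D_s$ and $[\phi]_{s,r}$ on $\mathbb R^N$, for $s\in I$, $0<r\le\bar r$ and $\phi\in\Phi$, such that for all $t\in[0,1]$,

$$|t-s|^\beta\le D_s(\gamma(t))\le2|t-s|^\beta, \tag{5}$$

$$\big|[\phi]_{s,r}(\gamma(t))-\phi(u)\big|\le\eta\,(1+|u|^\beta),\qquad u=(t-s)/r. \tag{6}$$

The gradients of the functions $D_s$ and $r[\phi]_{s,r}$ are uniformly bounded.

**Proof.** By Lemma 3.2 and compactness, there are finitely many points $a_i$ and a constant $C_0>0$ with the following property. Every $\phi\in\Phi$ is within $\eta/2$, in $E$, of a function $c_0+\sum_ic_i|u-a_i|^\beta$ with $\sum_i|c_i|(1+|a_i|^\beta)\le C_0$.

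Apply Lemma 3.1 with $\delta=\min(1,\eta/(2C_0))$ and $T=|I|+\bar r\max_i|a_i|$, where $|I|$ is the length of $I$. Set

$$[\phi]_{s,r}=c_0+r^{-\beta}\sum_ic_iD_{s+ra_i}.$$

Since $|u-a_i|^\beta\le(1+|a_i|^\beta)(1+|u|^\beta)$, inequality (6) follows. The gradient bound follows from $r^{1-\beta}\le\bar r^{1-\beta}$. $\square$

## 4. Mathematical Properties

This section treats one variable $y$. The biconvex function is defined as a supremum of pieces that are affine in $x$. The pieces are not convex functions of $y$ on the whole interval: some have a cusp, and the others are defined only on a subinterval. It will be shown that these defects do not affect the supremum.

### 4.1. The Two Families of Pieces

Fix $0<\epsilon\le1/2$, and define

$$A=1+\epsilon,\qquad M=1+2\epsilon,\qquad \theta=(\epsilon/18)^{1/\beta},\qquad K=(4/\theta)^{1/(1-\beta)},$$

$$b=\frac{\theta\epsilon}{8K},\qquad\eta=\frac b{12},\qquad R=\frac3\epsilon,\qquad I=[-R,1+R],\qquad\bar r=K|I|.$$

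Let $\sigma(u)=\max\{-1,\min\{1,u/b\}\}$. Let $\Phi$ consist of $\sigma$ and all functions

$$\phi(u)=\min\{w(u)+A|u|,\ \theta|u|^\beta\}, \tag{7}$$

where $w$ is 1-Lipschitz and $w(0)=0$. Since $w(u)+A|u|\ge\epsilon|u|$ and $\theta\le\epsilon$, the functions (7) equal $\theta|u|^\beta$ for $|u|\ge1$. Hence $\Phi$ is compact in $E$, by the Arzelà-Ascoli theorem.

Apply Lemma 3.3 to these data, and let $X_0$ be the convex hull of $\gamma([0,1])$. After restricting to the affine hull of $X_0$ and translating, it may be assumed that $0$ is an interior point of $X_0$. None of these objects depends on the function to be represented.

**Definition 4.1.** Let $v:\mathbb R\to\mathbb R$ be 1-Lipschitz. For $s\in I$ and $0<r\le\bar r$, let $\phi_{s,r}$ be the function (7) with $w(u)=(v(s+ru)-v(s))/r$. For $x\in X_0$ and $y\in I$, the *pieces* are

$$P_s(x,y)=v(s)+M|y-s|-3|y-s|^{1-\beta}D_s(x),$$

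$$Q_{s,r}(x,y)=v(s)+r[\phi_{s,r}]_{s,r}(x)-A(y-s)[\sigma]_{s,r}(x)-br.$$

The piece $Q_{s,r}$ is defined *only for* $|y-s|\le r$. Let $F(x,y)$ be the supremum of all pieces defined at $y$.

For given $s,r,y$ and $t\in[0,1]$, the following notation is used throughout this section:

$$u=(t-s)/r,\qquad z=(y-s)/r,\qquad p=|u|^\beta.$$

The function $w$ is that of Definition 4.1. By (6), for $|z|\le1$,

$$\Big|\frac{Q_{s,r}(\gamma(t),y)-v(s)}r-\big(\phi_{s,r}(u)-Az\sigma(u)-b\big)\Big|\le3\eta(1+p). \tag{8}$$

**Property 4.1.** If $x=\sum_i\pi_i\gamma(t_i)$ is a convex combination and $y\in I$, then

$$v(y)\le F(x,y)\le\sum_i\pi_i\big(v(t_i)+M|y-t_i|\big). \tag{9}$$

Moreover, for $t\in[0,1]$,

$$F(\gamma(t),y)=v(t)+M|y-t|. \tag{10}$$

**Proof.** Note that $P_y(x,y)=v(y)$ and $P_t(\gamma(t),y)=v(t)+M|y-t|$. Since the pieces are affine in $x$, it remains to show that each piece is at most $v(t)+M|y-t|$ at $x=\gamma(t)$.

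For $P_s$, put $d=|t-s|$ and $e=|y-s|$. Since $1\le M\le2$,

$$v(s)-v(t)+M(e-|y-t|)\le d+M(e-|e-d|)\le(1+M)\min(d,e)\le3e^{1-\beta}d^\beta.$$

The claim follows from (5).

For $Q_{s,r}$, the bound $|u|-u\sigma(u)\le b/4$ gives

$$\phi_{s,r}(u)-Az\sigma(u)\le w(u)+A\big(|u|-u\sigma(u)\big)+A\sigma(u)(u-z)\le w(u)+b/2+A|u-z|.$$

Also $p\le1+|u-z|$, so that $3\eta(1+p)\le b/2+\epsilon|u-z|$. By (8),

$$Q_{s,r}(\gamma(t),y)\le v(s)+r\big(w(u)+M|u-z|\big)=v(t)+M|y-t|.\qquad\square$$

### 4.2. Convexity of the Supremum

The next property is the central step. At each end of its interval, a piece $Q_{s,r}$ is strictly exceeded by another piece.

**Property 4.2.** If $x\in X_0$, $s,y\in I$ and $|y-s|=r>0$, then

$$Q_{s,r}(x,y)\le F(x,y)-\theta\epsilon r/8.$$

**Proof.** Since $r\le|I|$, the piece $Q_{y,Kr}$ exists. It suffices to prove that

$$\big(Q_{y,Kr}-Q_{s,r}\big)(x,y)+\theta\big(P_s-Q_{s,r}\big)(x,y)\ge\theta\epsilon r/4, \tag{11}$$

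because the left side is at most $(1+\theta)(F-Q_{s,r})(x,y)$. The left side is affine in $x$, so it may be assumed that $x=\gamma(t)$. Here $z=\pm1$.

(a) *Bounds on the three pieces.* By (8), (7) and (5),

$$(Q_{s,r}-v(s))/r\le\theta p-Az\sigma(u)+3\eta(1+p), \tag{12}$$

$$(P_s-v(s))/r\ge M-6p. \tag{13}$$

For $Q_{y,Kr}$, the normalized position of $t$ is $(u-z)/K$. Using (6), $\theta K^{1-\beta}=4$ and $|u-z|^\beta\le1+p$, one obtains

$$(Q_{y,Kr}-v(s))/r\ge H-Kb-2K\eta(1+p), \tag{14}$$

where

$$H=\min\{H_1,H_2\},\qquad H_1=w(u)+A|u-z|,\qquad H_2=w(z)+4|u-z|^\beta.$$

(b) *A bound on $H$.* It is claimed that

$$H+Az\sigma(u)\ge\epsilon\min(|u|,p). \tag{15}$$

First, $|u-z|+z\sigma(u)\ge|u|$. By symmetry it is enough to check this for $z=1$. For $u\le0$ use $\sigma\ge-1$; for $0\le u\le1/2$ use $\sigma(u)\ge0$; for $u\ge1/2$ use $\sigma(u)=1$. Hence

$$H_1+Az\sigma(u)\ge w(u)+A|u|\ge\epsilon|u|.$$

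If $|u-z|\le1$, then $H_1\le w(z)+(1+A)|u-z|\le H_2$, and (15) follows. If $|u-z|\ge1$, then $|u|\le2|u-z|$, and

$$H_2+Az\sigma(u)\ge4|u-z|^\beta-3\ge|u-z|^\beta\ge p/2\ge\epsilon p.$$

This proves (15).

(c) *Combination.* By (12)-(15) and $M-A=\epsilon$, the left side of (11), divided by $r$, is at least

$$\epsilon\min(|u|,p)+\theta\epsilon-8\theta p-Kb-8K\eta(1+p). \tag{16}$$

Now $\epsilon\min(|u|,p)+\theta\epsilon/2\ge9\theta p$. This is clear if $p\le\epsilon/18$. Otherwise $|u|\ge\theta$, and then $\epsilon\min(|u|,p)\ge\epsilon\theta^{1-\beta}p=18\theta p$.

Since $Kb=\theta\epsilon/8$ and $8K\eta=\theta\epsilon/12$, expression (16) is at least

$$\theta p+\frac{\theta\epsilon}2-\frac{\theta\epsilon}8-\frac{\theta\epsilon}{12}(1+p)\ge\frac{\theta\epsilon}4.\qquad\square$$

**Property 4.3.** Let $x\in X_0$ and $y\in I$.

(a) $F(x,y)>v(y)$, unless $y\in[0,1]$ and $x=\gamma(y)$.

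(b) If $Q_{s,r}$ is defined at $y$, then $Q_{s,r}(x,y)\le v(y)+3r+|I|^\beta r^{1-\beta}$.

**Proof.** Write $x=\sum_i\pi_i\gamma(t_i)$ as a convex combination.

(a) Every function (7) satisfies $\phi(u)\ge\theta(|u|^\beta-1)$. Since $\eta\le\theta/2$ and $\theta+b+\eta\le1$, inequality (6) gives

$$Q_{y,r}(x,y)-v(y)\ge\frac\theta2\,r^{1-\beta}\sum_i\pi_i|t_i-y|^\beta-r.$$

Outside the excluded case the sum is positive, so the right side is positive for small $r$.

(b) By (8), $Q_{s,r}(\gamma(t),y)\le v(s)+r(A+3\eta)+(\theta+3\eta)r^{1-\beta}|t-s|^\beta$. Now use $v(s)\le v(y)+r$ and average over the points $t_i$. $\square$

**Property 4.4.** The function $F$ is biconvex on $X_0\times I$.

**Proof.** For fixed $y$, the family of pieces defined at $y$ does not depend on $x$. Hence $F(\cdot,y)$ is a supremum of affine functions.

Now fix $x$. If $x$ lies on the curve $\gamma$, then $F(x,\cdot)$ is convex by (10). Otherwise, $F(x,\cdot)>v$ on $I$ by Property 4.3(a). Let $[y',y'']\subset I$, and let $\ell$ be the affine function that agrees with $F(x,\cdot)$ at $y'$ and $y''$. Put

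$$\Delta=\sup_{[y',y'']}\big(F(x,\cdot)-\ell\big),\qquad\Delta_0=\max\Big\{0,\ \max_{[y',y'']}(v-\ell)\Big\}.$$

By (9), $\Delta$ is finite. Suppose that $\Delta>0$. The maximum of $v-\ell$ is attained and $F(x,\cdot)>v$, so $\Delta_0<\Delta$. By Property 4.3(b), there is $r_0>0$ such that $Q_{s,r}(x,\cdot)\le v+(\Delta-\Delta_0)/2$ whenever $r\le r_0$. The pieces are now bounded on $[y',y'']$ in three cases.

(i) Since $D_s(x)\ge0$, the continuous function $P_s(x,\cdot)-\ell$ is convex on each side of $s$. Its maximum is attained at $y'$, at $y''$, or at $s$. At the first two points it is nonpositive, and $P_s(x,s)=v(s)$. Thus $P_s(x,\cdot)-\ell\le\Delta_0$.

(ii) If $r\le r_0$, then $Q_{s,r}(x,\cdot)-\ell\le(\Delta+\Delta_0)/2$.

(iii) If $r>r_0$, the affine function $Q_{s,r}(x,\cdot)-\ell$ attains its maximum on $[y',y'']\cap[s-r,s+r]$ at $y'$, at $y''$, or at $s\pm r$. By Property 4.2, this maximum is at most $\max\{0,\Delta-\theta\epsilon r_0/8\}$.

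All three bounds are smaller than $\Delta$ and do not depend on the piece. This contradicts the definition of $\Delta$. Hence $F(x,\cdot)\le\ell$ on $[y',y'']$. $\square$

**Property 4.5.** The function $F(\cdot,y)$ is Lipschitz on $X_0$, with a constant $C_1$ independent of $v$ and $y$. The function $F(x,\cdot)$ is $(1+3\epsilon)$-Lipschitz on $[0,1]$.

**Proof.** The first statement follows from the gradient bounds of Lemma 3.3. By (9), both $F(x,1+R)-F(x,1)$ and $F(x,-R)-F(x,0)$ are at most $1+M(1+R)$. By convexity, the slopes of $F(x,\cdot)$ on $[0,1]$ have modulus at most $M+(1+M)/R\le1+3\epsilon$. $\square$

## 5. Extension to the Whole x-Space

In Ref. 3 the set $X$ is a box, whereas $F$ is defined only over $X_0$. The usual Lipschitz extension of a convex function, by infimal convolution, need not preserve convexity in $y$. A radial extension does preserve it.

**Property 5.1.** Let $v$ be 1-Lipschitz, with $|v|\le1$ on $[0,1]$. There is a biconvex function $\hat F$ on $\mathbb R^N\times[0,1]$ such that:

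(a) $\hat F(\gamma(y),y)=v(y)<\hat F(x,y)$ for all $x\ne\gamma(y)$;

(b) $\hat F$ is $(1+\epsilon)(1+3\epsilon)$-Lipschitz in $y$;

(c) $\hat F$ is Lipschitz in $x$, with a constant independent of $v$ and $y$.

**Proof.** By (9), $|F|\le3$ on $X_0\times[0,1]$. Let $\rho(x)=\min\{\rho\ge1:\ x/\rho\in X_0\}$. This function is convex and Lipschitz, because $0$ is interior to $X_0$. Let $\Lambda=4+C_1\operatorname{diam}X_0$. For fixed $y$, the function

$$(x,\rho)\mapsto\rho F(x/\rho,y)+\Lambda(\rho-1)$$

is convex on the convex set $\{\rho\ge\rho(x)\}$, since its first term is a perspective function. It is increasing in $\rho$, since its derivative in $\rho$ is almost everywhere at least $-3-C_1|x/\rho|+\Lambda>0$. Its minimum over $\rho$ is therefore

$$F_1(x,y)=\rho(x)F(x/\rho(x),y)+\Lambda(\rho(x)-1),$$

and this is convex in $x$. The formula shows that $F_1$ is also convex in $y$, that it equals $F$ for $x\in X_0$, and that

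$$v(y)+\rho(x)-1\le F_1(x,y)\le3+(\Lambda+3)(\rho(x)-1). \tag{17}$$

Define the biconvex function

$$\hat F(x,y)=\max\big\{F_1(x,y),\ (\Lambda+3+6/\epsilon)(\rho(x)-1)-3\big\}.$$

It equals $F$ for $x\in X_0$. Thus (a) follows from (10), Property 4.3(a) and (17).

By (17), $\hat F$ equals the second entry of the maximum when $\rho(x)\ge1+\epsilon$. That entry does not depend on $y$, so (b) follows from Property 4.5. Finally, the second entry is Lipschitz on $\mathbb R^N$, and $F_1(\cdot,y)$ is Lipschitz on $\{\rho(x)\le2\}$, uniformly in $v$ and $y$. This gives (c). $\square$

## 6. Representation of Lipschitz and Differentiable Functions

For $y\in[0,1]^m$, write $\Gamma(y)=(\gamma(y_1),\dots,\gamma(y_m))\in\mathbb R^{Nm}$.

**Theorem 6.1. (Universal Reformulation)** For every $\epsilon>0$ and $\alpha\in(0,1)$ there exist constants $N,C$ and an $\alpha$-Hölder curve $\gamma:[0,1]\to\mathbb R^N$ with the following property. Let $m\ge1$ and $L>0$, and let $v:[0,1]^m\to\mathbb R$ be $L$-Lipschitz for the norm $\|\cdot\|_1$. Then there is a biconvex function $f$ on $\mathbb R^{Nm}\times[0,1]^m$ such that:

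(i) $v(y)=\min_xf(x,y)$ for every $y$, and the unique minimizer is $x=\Gamma(y)$;

(ii) $|f(x,y)-f(x',y')|\le CL\|x-x'\|_1+(1+\epsilon)L\|y-y'\|_1$.

**Proof.** Take $\beta=(1+\alpha)/2$. Carry out Sections 4 and 5 with a parameter $\epsilon'\le1/2$ such that $(1+\epsilon')(1+3\epsilon')\le1+\epsilon$. For $a\in[0,1]$, let $\hat F_a$ be given by Property 5.1 for the function $y\mapsto-|y-a|$. For $x=(x_1,\dots,x_m)$ with $x_i\in\mathbb R^N$, set

$$f(x,y)=\sup_{s\in[0,1]^m}\Big\{v(s)+L\sum_{i=1}^m\hat F_{s_i}(x_i,y_i)\Big\}.$$

Each function in braces is biconvex and satisfies (ii). Moreover,

$$f(\Gamma(y),y)=\sup_s\{v(s)-L\|y-s\|_1\}=v(y).$$

Hence $f$ is finite and biconvex, and satisfies (ii). The choice $s=y$ gives

$$f(x,y)\ge v(y)+L\,e(x,y),\qquad e(x,y)=\sum_i\hat F_{y_i}(x_i,y_i). \tag{18}$$

By Property 5.1(a), $e\ge0$, and $e(x,y)>0$ for $x\ne\Gamma(y)$. This proves (i). $\square$

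From now on, $N$ denotes the absolute constant obtained for $\epsilon=1$ and $\alpha=1/2$.

**Theorem 6.2. (Characterization of Projections)**

(i) Every Lipschitz function on a nonempty compact convex set $Y\subset\mathbb R^m$ has an admissible formulation with $n=Nm$, in which $X$ is a box and there are no other constraints.

(ii) Let $\Omega\subset\mathbb R^m$ be open. A function on $\Omega$ has an admissible formulation on every nonempty compact convex subset of $\Omega$ if and only if it is locally Lipschitz.

**Proof.** (i) Rescale so that $Y\subset[0,1]^m$, extend the function to a Lipschitz function on the cube, and apply Theorem 6.1. Let $X$ be a box containing $\Gamma([0,1]^m)$ in its interior. Every primal problem is feasible. If the bounds are treated as constraints, as in Ref. 3, they are inactive at the solution, so the only optimal multiplier is zero.

(ii) This follows from (i) and Property 2.1. $\square$

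The GOP algorithm also uses gradients of the Lagrange function. The next theorem shows that these can be made to exist whenever $v$ is $C^1$. Its proof glues functions by a regularized maximum, in the manner of Richberg (Ref. 16).

**Theorem 6.3. (Differentiable Reformulation)** Let $v$ be $C^1$ on a neighborhood of a nonempty compact convex set $Y\subset\mathbb R^m$. Then $v$ has an admissible formulation on $Y$ with $n=(N+1)m$, in which $X$ is a box, there are no other constraints, $f$ is $C^1$ jointly in $(x,y)$, and every primal problem has a unique solution.

**Proof.** It may be assumed that $Y\subset U=(1/4,3/4)^m$ and that $v$ is a compactly supported $C^1$ function on $\mathbb R^m$. Taking differences of mollifications, write $v=\sum_{k\ge1}v_k$, with $v_k$ smooth and compactly supported and $\sum_k\|v_k\|_{C^1}<\infty$. Choose Lipschitz constants $L_k>0$ for the $v_k$, with $\sum_kL_k<\infty$. Let $f_k$ be given by Theorem 6.1.

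Write $x=(x',x'')\in\mathbb R^{Nm}\times\mathbb R^m$, and let $d=|x''-y|$ be the Euclidean distance. Put

$$G_k=f_k(x',y)+L_kd,\qquad H_k=v_k(y)+\Lambda_kd^2.$$

The function $G_k$ is biconvex and Lipschitz. Choose $\Lambda_k>0$ so large that $H_k$ is biconvex, and set

$$\rho_k=L_k/(2\Lambda_k),\qquad\delta_k=L_k\min\{\rho_k/16,\ 1/k\}.$$

Mollification preserves biconvexity and Lipschitz constants. Mollifying $G_k-2\delta_k$ therefore gives a smooth biconvex function $\tilde G_k$ on $\mathbb R^n\times U$ with

$$G_k-3\delta_k\le\tilde G_k\le G_k-\delta_k.$$

Let $\chi_k(a)=|a|$ for $|a|\ge\delta_k$, and $\chi_k(a)=(a^2+\delta_k^2)/(2\delta_k)$ otherwise. The function

$$\omega_k(a,a')=\big(a+a'+\chi_k(a-a')\big)/2$$

is convex and $C^1$, with partial derivatives in $[0,1]$. It is at least $\max(a,a')$, with equality when $|a-a'|\ge\delta_k$. Define

$$\tilde f_k=\omega_k(\tilde G_k,H_k)\quad\text{where }d<\rho_k,\qquad\qquad\tilde f_k=\tilde G_k\quad\text{where }d>\rho_k/2.$$

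On the overlap, $G_k-H_k\ge L_kd-\Lambda_kd^2\ge L_kd/2\ge4\delta_k$. Thus $\tilde G_k\ge H_k+\delta_k$ there, and the two definitions agree.

Convexity is a local property, so $\tilde f_k$ is biconvex and $C^1$. Since $2\Lambda_kd\le L_k$ wherever $H_k$ is used, $|\nabla\tilde f_k|\le C_mL_k$, with $C_m$ depending only on $m$. Three further facts hold.

(a) $\tilde f_k\ge v_k(y)$. Indeed, $H_k\ge v_k$ everywhere, and $\tilde G_k\ge v_k+L_k\rho_k/2-3\delta_k\ge v_k$ where $d>\rho_k/2$.

(b) At $x=(\Gamma(y),y)$ one has $\tilde G_k\le v_k-\delta_k=H_k-\delta_k$. Hence $\tilde f_k=v_k(y)$ there.

(c) By (18), $\tilde f_k\ge\tilde G_k\ge v_k(y)+L_k\big(e(x',y)+d-3/k\big)$, and the function $e$ does not depend on $k$.

By (b) and the gradient bounds, the series $f=\sum_k\tilde f_k$ converges to a $C^1$ biconvex function on $\mathbb R^n\times U$. By (a) and (b), $f(\cdot,y)$ has minimum value $v(y)$, attained at $(\Gamma(y),y)$. By (c) with large $k$, there is no other minimizer. The box $X$ is chosen as in Theorem 6.2. $\square$

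**Remark 6.1.** Theorem 6.3 has a converse. If $f$ is $C^1$ and has a unique minimizer over a fixed compact set for each $y$, then its projection is $C^1$ in the interior of $Y$, by Danskin's theorem (Ref. 17).

**Remark 6.2.** Since $\Gamma$ does not depend on $v$, constraints need no further variables. Let $v_0,\dots,v_k$ be Lipschitz, and let $f_0,\dots,f_k$ be given by Theorem 6.1. The problem of minimizing $f_0(x,y)$ subject to $f_j(x,y)\le0$, $j\ge1$, satisfies Conditions (A). Its primal problem is feasible exactly when $v_j(y)\le0$ for all $j\ge1$, and then has value $v_0(y)$.

## 7. Limits of the Reformulation

The number of variables in Theorems 6.1-6.3 has the optimal order in $m$, even if constraints are allowed and nothing is assumed about multipliers.

**Theorem 7.1.** Suppose that (1) satisfies Conditions (A), and that its projection is finite, continuous and strictly concave on a closed $m$-dimensional ball contained in $Y$. Then $n\ge m$.

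**Proof.** Let the ball be centered at $0$, let $S$ be its boundary, and suppose that $n<m$. Choose a finite $\delta$-net $\{y^j\}$ of $S$, and primal solutions $x^j$ at these points. Choose a continuous partition of unity $\{\psi_j\}$ on $S$, with $\psi_j$ supported within distance $2\delta$ of $y^j$. Put $x_\delta(y)=\sum_j\psi_j(y)x^j$.

By Conditions (A) in $x$ and uniform continuity, as $\delta\to0$,

$$f(x_\delta(y),y)\le v(y)+o(1),\qquad g(x_\delta(y),y)\le o(1),\qquad h(x_\delta(y),y)=o(1),$$

uniformly on $S$. By the Borsuk-Ulam theorem, $x_\delta$ takes equal values at some pair of antipodal points. Passing to a subsequence gives a point $x\in X$ that solves the primal problem at both $y$ and $-y$, for some $y\in S$.

By Conditions (A) in $y$, this $x$ is feasible at $0$, and

$$v(0)\le f(x,0)\le\big(v(y)+v(-y)\big)/2.$$

This contradicts strict concavity. $\square$

The roughness of $\gamma$ is also necessary. The following proof is the staircase argument known from the trace problem (see Ref. 9, Lemma 1.3 and Section 4), applied along a tangent line.

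**Theorem 7.2.** Let $\gamma:[0,1]\to\mathbb R^n$ be differentiable at $s\in(0,1)$. Then no Lipschitz biconvex function $f$ on $\mathbb R^n\times[0,1]$ satisfies $f(\gamma(y),y)=-|y-s|$ for all $y$. Hence every curve with the property in Theorem 6.1 is nowhere differentiable in $(0,1)$, and that theorem fails for $\alpha=1$.

**Proof.** Suppose that such an $f$ exists, and let $G(a,c)=f(\gamma(s)+a\gamma'(s),s+c)$. Near the origin, $G$ is Lipschitz and biconvex, with $G(0,0)=0$ and $G(t,t)=-|t|+o(t)$. For small $t>0$, convexity in the second argument and then in the first gives

$$G(t,-t)\le\tfrac13G(t,t)+\tfrac23G(t,-2t)\le\tfrac13G(t,t)+\tfrac16G(-2t,-2t)+\tfrac12G(2t,-2t).$$

Therefore

$$\frac{G(t,-t)}t\le\frac{G(2t,-2t)}{2t}-\frac23+o(1).$$

Along $t=2^{-k}$ the left side tends to $-\infty$, which contradicts the Lipschitz property. $\square$

**Remark 7.1.** To solve its relaxed dual subproblems, Ref. 3 uses a further assumption (Property 4.3 there), namely that the $x$-gradient of the Lagrange function is affine in $y$. This cannot be added to Theorem 6.3. If $X$ is a box, there are no other constraints, and $\nabla_xf$ is affine in $y$, then $f(x,y)-f(x^0,y)$ is affine in $y$ for fixed $x,x^0$. The projection is then the sum of the convex function $f(x^0,\cdot)$ and a concave function. Thus, for such formulations, it is this further assumption that confines the method to D.C. functions.

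## 8. Geometrical Interpretation

A 1-Lipschitz function $v$ is the lower envelope of the cones $v(t)+M|y-t|$. With infinitely many variables, a biconvex formulation is immediate: let $x$ be a probability measure on $[0,1]$, and average the cones. In finite dimension, a point $x\in X_0$ records only the moments $\int\gamma\,d\pi$ of a measure $\pi$. Many measures share these moments, and one convex function $F(x,\cdot)$ must lie below all the corresponding averages of cones, yet above $v$.

The two families of pieces divide this task. The piece $P_s$ reproduces a cone exactly when the measure is concentrated at $s$, but it has a concave cusp at $y=s$ when the measure is spread out. The piece $Q_{s,r}$ detects spread at scale $r$, and such pieces cover the cusp.

Inequality (11) describes what happens at an end of the interval of $Q_{s,r}$. If the measure is concentrated near $s$ at that scale, then $P_s$ takes over. Otherwise a piece of scale $Kr$ takes over. Because the scales are combined by a supremum instead of a sum, their slopes do not accumulate. For this reason no summability condition of Dini type is imposed on $v$.

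## Conclusions

Apart from behavior at the boundary of the domain, the projections of feasible biconvex programs with locally bounded multipliers have been shown to be exactly the Lipschitz functions. A number of transformation variables linear in $m$ is sufficient, and in general necessary. One transformation serves all Lipschitz functions on a cube and nearly preserves their $\ell_1$ Lipschitz constants. Continuously differentiable functions have continuously differentiable reformulations.

The constant $N$ comes from a compactness argument and has not been estimated. The least number of variables that suffices for all Lipschitz functions of $m$ variables lies between $m$ and $Nm$. Its value is left open, even for $m=1$.
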